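# Wishart universality and its limits in the steady states of random Kraus maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Numerical work suggests that the steady state of a random Kraus map is well described by a Wishart matrix. We ask whether a single sample can tell the two apart. We consider maps on $N\times N$ density matrices that mix a Haar unitary, with weight $1-p$, and a Haar channel with $d\ge2$ Kraus operators, with weight $p$. We let $N\to\infty$ at fixed $d$ and $p$. For $p=1$ we compute the limiting likelihood ratio of the steady state with respect to the fixed-trace Wishart ensemble. The variance of the $k$th Chebyshev mode of the spectrum, $k\ge2$, is multiplied by $(d^{k-1}+1)/(d^{k-1}-1)$, and in total variation there is no other difference. The ensembles are therefore distinct but mutually contiguous. The steady state has the Marchenko–Pastur density, the level spacings and the Tracy–Widom edge of a complex Wishart matrix. For $0<p<1$ we determine the limiting eigenvalue law and the purity. This law is not Marchenko–Pastur for any aspect ratio, so the steady state can then be distinguished from a Wishart state with probability tending to one.

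## I. Introduction

When the dynamics of an open quantum system is unknown, it is natural to model it by a random quantum channel [1]. Sá, Ribeiro, Can and Prosen [2] introduced a family of such channels with a tunable dissipation strength $p$. At large dissipation they found numerically that the steady state has a Marchenko–Pastur density and the level statistics of the unitary class. They proposed that a Wishart matrix describes the steady state at any dissipation once the system is large. Random Lindbladians behave similarly at large dissipation [3].

Rigorous results are scarce, because the steady state solves a random linear system of size $N^2$ and depends nonlinearly on the Kraus operators. Nechita and Pellegrini [4] introduced its law at $p=1$ and proved that it is well defined. For large Kraus rank the state is known to be highly mixed [5, 6]. The finer results concern other objects. The output of a *single* application of a random channel is understood through free probability [7], and Tracy–Widom fluctuations were recently proved for it at growing Kraus rank [8]. When a *new* channel is drawn at every step, Leontica and Green [9] showed that the Marchenko–Pastur law is stationary.

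Two questions remain:

(i) Can any statistic distinguish the steady state of one repeated channel from a Wishart matrix?

(ii) Does the answer depend on the dissipation strength?

We answer both for every fixed $d\ge2$ and fixed $p>0$, as $N\to\infty$. At $p=1$ we identify the whole law of the steady state up to a vanishing error in total variation (Theorem 1). It is the Wishart law with larger global fluctuations. The best test between the two succeeds with a limiting probability strictly between $50\%$ and $71\%$. As far as we know, this also gives the first proof of the density and level statistics observed in Ref. [2] at $p=1$. For $p<1$ the Wishart description already fails for the eigenvalue density (Theorem 7).

The proof of Theorem 1 adapts three known ideas. These are polynomial eigenfunctions of reversible Markov chains [10], the fixed-point trace formulas of Atiyah–Bott and Ruelle [11], and the second-moment comparison used to prove contiguity of random graphs [12]. Its main new inputs are a trace-norm estimate uniform in $N$ and an exact formula for the mean characteristic polynomial of the channel.

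Section II defines the ensembles. Sections III and IV treat $p=1$ and general $p$, and Sec. V concludes. Two estimates are proved in the Appendices.

## II. Random Kraus maps and Wishart states

Let $U$ be a Haar unitary of size $N$. Let $V:\mathbb C^N\to\mathbb C^{Nd}$ be an independent Haar isometry with $N\times N$ blocks $M_1,\dots,M_d$. The map of Ref. [2] is

$$\Phi(\rho)=(1-p)\,U\rho U^\dagger+p\sum_{j=1}^dM_j\rho M_j^\dagger .\tag{1}$$

Throughout, $d\ge2$ and $p\in(0,1]$ are fixed. We write $\Phi^\dagger$ for the dual map, $\Phi_0$ for the restriction of $\Phi$ to traceless Hermitian matrices, and

$$D=\det(1-\Phi_0).$$

The real map $\Phi_0$ has its spectrum in the closed unit disk, so $D\ge0$.

Almost surely $D>0$, and the steady state $\rho_{\rm SS}=\Phi(\rho_{\rm SS})$ is unique and invertible (compare Ref. [4]). Indeed, by Cramer's rule $D$ and $\det(D\rho_{\rm SS})$ are real-analytic functions on the connected manifold of pairs $(U,V)$. Neither vanishes when $U=1$ and $\sqrt2M_1,\sqrt2M_2$ are the clock and shift matrices. We denote the law of $\rho_{\rm SS}$ by $\nu_{\rm SS}$.

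Let $G$ be an $N\times Nd$ matrix of independent standard complex Gaussians, and put $W=GG^\dagger/(Nd)$. The *fixed-trace Wishart law* $\nu_{\rm W}$ is the law of $\rho=W/\operatorname{Tr}W$. It has density $w(\rho)\propto(\det\rho)^{N(d-1)}$ [13]. The eigenvalue distribution of $N\rho$ tends to

$$\mathrm d\mu_{\rm MP}=\frac d{2\pi x}\sqrt{(x_+-x)(x-x_-)}\,\mathrm dx,\qquad x_\pm=(1\pm d^{-1/2})^2 .$$

Put $y(x)=\frac{\sqrt d}2(x-1-\frac1d)$, and let $\mathsf T_k,\mathsf U_k$ be the Chebyshev polynomials of the first and second kind. The $\mathsf U_k(y)$ are orthonormal for the semicircle law $x\,\mathrm d\mu_{\rm MP}$. The *modes* of a state are

$$Z_k(\rho)=\frac2{\sqrt k}\Big[\operatorname{Tr}\mathsf T_k\big(y(N\rho)\big)-N\!\int\mathsf T_k(y)\,\mathrm d\mu_{\rm MP}\Big],\qquad k\ge2 .$$

We use two standard facts.

**Fact 1.** *Under $\nu_{\rm W}$, the $Z_k$ converge in joint moments to independent standard Gaussians $\zeta_k$.*

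With $W$ in place of $N\rho$, and with $k\ge1$, this is the Wishart central limit theorem [14]. Normalizing the trace changes $\operatorname{Tr}f(W)$ by $-(\operatorname{Tr}W-N)\int xf'\,\mathrm d\mu_{\rm MP}+o(1)$ in every $L^s$, $s<\infty$. For $f=\mathsf T_k(y)$ with $k\ge2$ the integral vanishes, since $\mathsf T_k'=k\mathsf U_{k-1}$.

For $\sigma\in S_n$, let $c(\sigma)$ be its number of cycles and $|\sigma|=n-c(\sigma)$. We also write $\sigma$ for the permutation operator on $(\mathbb C^N)^{\otimes n}$.

**Fact 2** (Weingarten calculus [15]). *At $p=1$,*

$$\mathbb E\,\Phi^{\otimes n}(Y)=\sum_{\sigma,\tau\in S_n}d^{c(\sigma)}\operatorname{Wg}_{Nd}(\sigma^{-1}\tau)\operatorname{Tr}(\tau^{-1}Y)\,\sigma .\tag2$$

*The central element $\sum_\sigma K^{c(\sigma)}\sigma$ acts on the block of $\mathbb C[S_n]$ labelled by a Young diagram as $\prod_{(i,j)}(K+j-i)$, the product being over its boxes. The element $\operatorname{Wg}_K$ is its inverse on the diagrams with at most $K$ rows. If $K^2\ge12n^{7/2}$, then by Ref. [16]*

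$$|\operatorname{Wg}_K(\sigma)|\le2K^{-n}(4/K)^{|\sigma|}.\tag3$$

*At fixed $n$ one has $K^n\operatorname{Wg}_K(\sigma)=\delta_{\sigma,\rm id}+O(1/K)$.*

## III. Maximal dissipation

In this section $p=1$ and $\lambda_k=d^{1-k}$.

### A. Results

**Theorem 1.** *Let $p=1$ and fix $d\ge2$. For large $N$, $\nu_{\rm SS}$ has a density $L_N$ with respect to $\nu_{\rm W}$. Under $\nu_{\rm W}$, the sequence $(L_N,Z_2,Z_3,\dots)$ converges in finite-dimensional distributions to $(L,\zeta_2,\zeta_3,\dots)$, where*

$$L=\prod_{k\ge2}\sqrt{\frac{1-\lambda_k}{1+\lambda_k}}\;\exp\Big(\frac{\lambda_k}{1+\lambda_k}\,\zeta_k^2\Big).\tag4$$

**Corollary 2.** *Under the same assumptions, the following hold as $N\to\infty$.*

*(a) The two laws are mutually contiguous: a sequence of events has vanishing probability under one exactly when it does under the other. Their total variation distance tends to $\frac12\mathbb E|L-1|\in(0,0.42)$.*

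*(b) The modes $Z_k(\rho_{\rm SS})$ tend to independent centered Gaussians of variance $(1+\lambda_k)/(1-\lambda_k)$. In particular,*

$$N^2\operatorname{Tr}\rho_{\rm SS}^2-N\Big(1+\frac1d\Big)\ \Longrightarrow\ \mathcal N\Big(0,\ \frac2{d^2}\cdot\frac{d+1}{d-1}\Big),$$

*whereas the Wishart variance is $2/d^2$.*

*(c) Let $x_1\le\dots\le x_N$ be the eigenvalues of $N\rho$, and fix $\varphi\in C^1_c(\mathbb R^r)$. Let $F$ be $\varphi$ evaluated either on $r$ consecutive gaps $N(x_{i+1}-x_i)$, starting at any index, or on the $r$ extreme values $N^{2/3}(x_i-x_\pm)$ at one edge. Then*

$$\int F\,\mathrm d\nu_{\rm SS}-\int F\,\mathrm d\nu_{\rm W}\to0 .$$

By (c), the gap statistics of the steady state are asymptotically those of the Laguerre unitary ensemble. Its largest eigenvalue inherits the GUE Tracy–Widom limit known for $\nu_{\rm W}$ [17].

The variance in (b) has a heuristic explanation. One step sends $Z_k$ to $\lambda_kZ_k+\eta_k$, where the noise $\eta_k$ has variance $1-\lambda_k^2$. Fresh noise at each step gives unit variance. Repeating the same channel repeats the same noise, which gives $Z_k=\eta_k/(1-\lambda_k)$. Theorem 1 says that repetition has no other effect, on any scale. We now prove it.

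### B. A symmetric transfer operator

Fix $q\ge0$. A *field* is a polynomial map $\omega$ from trace-one Hermitian matrices to $M_N(\mathbb C)^{\otimes q}$. Define

$$(\mathcal K\omega)(\rho)=\mathbb E\big[(\Phi^\dagger)^{\otimes q}\,\omega(\Phi\rho)\big].$$

With $r=\rho^{\otimes q}$, we use the inner products

$$\langle Y,Y'\rangle_\rho=\operatorname{Tr}(r^{1/2}Y^\dagger r^{1/2}Y'),\qquad\langle\omega,\omega'\rangle=\int\langle\omega(\rho),\omega'(\rho)\rangle_\rho\,\mathrm d\nu_{\rm W}.$$

The operator $\mathcal K$ is symmetric. To see this, let $(A_1,\dots,A_d)$ be uniform on the unit sphere of $M_N(\mathbb C)^d$, and put

$$\rho=\sum_jA_j^\dagger A_j,\qquad\rho'=\sum_jA_jA_j^\dagger .$$

Polar decomposition gives $A_j=M_j\rho^{1/2}$, where $V$ is Haar and independent of $\rho\sim\nu_{\rm W}$. Thus $\rho'=\Phi(\rho)$. Writing $A_J=A_{j_1}\otimes\dots\otimes A_{j_q}$, we obtain

$$\langle\omega',\mathcal K\omega\rangle=\mathbb E\sum_J\operatorname{Tr}\big[\omega'(\rho)^\dagger A_J^\dagger\,\omega(\rho')A_J\big].$$

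The symmetry $A_j\mapsto A_j^\dagger$ exchanges $\rho$ and $\rho'$ and turns this into $\langle\mathcal K\omega',\omega\rangle$. The reversed step is the recovery map of Petz [18].

Since $\mathcal K$ does not raise the degree, there is an orthonormal basis of fields with $\mathcal K\omega_j=\theta_j\omega_j$ such that those of degree $n_j\le n$ span all fields of degree at most $n$.

The invariance of $V$ under right multiplication by unitaries shows that $\mathcal K\omega$ is always equivariant under unitary conjugation. Hence $\omega_j$ is equivariant whenever $\theta_j\ne0$. By invariant theory [19], the equivariant fields are spanned by the monomials

$$\prod_{k\ge2}(\operatorname{Tr}X^k)^{m_k}\;\sigma\,\big(X^{k_1}\otimes\dots\otimes X^{k_q}\big),\qquad X=N\rho-1,\quad\sigma\in S_q .\tag5$$

Appendix A proves that high degrees are negligible uniformly in $N$.

**Lemma 3.** *Fix $q$. All $|\theta_j|\le1$, the sum $\sum_j|\theta_j|$ is finite for large $N$, and*

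$$\lim_{n\to\infty}\limsup_{N\to\infty}\sum_{n_j>n}|\theta_j|=0 .$$

### C. The fixed-point formula

For $\gamma\in S_q$ write $Y^\gamma=\gamma Y\gamma^{-1}$. Let $\Theta_\gamma$ be the product of the superoperator traces $\operatorname{Tr}\Phi^k$ over the cycle lengths $k$ of $\gamma$. It equals the trace of the linear map $Y\mapsto((\Phi^\dagger)^{\otimes q}Y)^\gamma$. By Lemma 3, the series

$$\kappa_\gamma(\rho)=\sum_j\theta_j\,\langle\omega_j(\rho),\omega_j(\rho)^\gamma\rangle_\rho$$

converges in $L^1(\nu_{\rm W})$. For $q=0$ we call it $\kappa$, and $\Theta=1$.

**Lemma 4.** *For large $N$ we have $\mathbb ED^{-1}<\infty$, and for every bounded measurable $f$,*

$$\mathbb E\Big[\frac{\Theta_\gamma\,f(\rho_{\rm SS})}D\Big]=\int f\,\kappa_\gamma\,\mathrm d\nu_{\rm W}.\tag6$$

*Proof.* Let $g$ be a scalar polynomial and $Y$ a constant tensor. Expand $\mathcal K(gY)$ in the $\omega_j$, conjugate by $\gamma$, and take the trace of the resulting linear map of $Y$. This proves

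$$\int\mathbb E\big[\Theta_\gamma F(\rho,\Phi\rho)\big]\mathrm d\nu_{\rm W}=\sum_j\theta_j\iint F(\rho,\rho')\,\langle\omega_j(\rho'),\omega_j(\rho)^\gamma\rangle_{\rho'}\,\mathrm d\nu_{\rm W}(\rho)\,\mathrm d\nu_{\rm W}(\rho')\tag7$$

for $F=f(\rho)g(\rho')$, where $f$ is continuous and supported in a compact set of invertible states. For $\rho$ in such a set, $\|\cdot\|_{\rho'}\le C\|\cdot\|_\rho$. Both sides are therefore continuous in the supremum norm of $F$. By the Stone–Weierstrass theorem, Eq. (7) holds for all continuous $F$ with such a support in $\rho$.

Take $F=f(\rho)\,\delta_\varepsilon(\rho'-\rho)/w(\rho)$, where $\delta_\varepsilon$ is a continuous, nonnegative, compactly supported approximate identity on traceless Hermitian matrices. By Cauchy–Schwarz, the $j$th term on the right is at most $C_f|\theta_j|$, uniformly in $\varepsilon$. The right side thus tends to $\int f\kappa_\gamma\,\mathrm d\nu_{\rm W}$.

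On the left, substitute $h=\Phi\rho-\rho=(\Phi_0-1)(\rho-\rho_{\rm SS})$ to obtain

$$\mathbb E\Big[\frac{\Theta_\gamma}D\int f\big(\rho_{\rm SS}-(1-\Phi_0)^{-1}h\big)\,\delta_\varepsilon(h)\,\mathrm dh\Big].$$

For $q=0$, Fatou's lemma with $f\uparrow1$ gives $\mathbb ED^{-1}\le\sum_j|\theta_j|$. Dominated convergence now proves Eq. (6) for the continuous $f$ considered. Both sides define finite measures carried by the invertible states, so Eq. (6) holds for all bounded $f$. ∎

### D. Low degrees

For a finitely supported sequence $\mathbf m=(m_k)_{k\ge2}$, put $|\mathbf m|=\sum km_k$ and $\lambda^{\mathbf m}=\prod\lambda_k^{m_k}$. Let $H_{\mathbf m}=\prod_kh_{m_k}(Z_k)$, where the $h_m$ are the Hermite polynomials orthonormal for the standard Gaussian.

**Lemma 5.** *For $\gamma\in S_q$, let*

$$c_\gamma=\sum_{\sigma\gamma=\gamma\sigma}d^{c(\sigma)-q}\prod_k\frac1{1-d^{-k}},$$

*where the product runs over the cycle lengths of $\gamma$, with multiplicity. Then*

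$$\lim_{n\to\infty}\limsup_{N\to\infty}\Big\|\kappa_\gamma-c_\gamma\sum_{|\mathbf m|\le n}\lambda^{\mathbf m}H_{\mathbf m}^2\Big\|_{L^1(\nu_{\rm W})}=0 .$$

*Proof.* For $\alpha=(\mathbf m,\sigma,\mathbf k)$ with $\mathbf k=(k_1,\dots,k_q)$, define

$$b_\alpha=H_{\mathbf m}\;\sigma\,\big(\mathsf U_{k_1}(y)\otimes\dots\otimes\mathsf U_{k_q}(y)\big),\qquad y=y(N\rho).$$

Its degree is $|\alpha|=|\mathbf m|+\sum k_i$. Its leading part is the monomial (5) times a nonzero constant independent of $N$. Hence the $b_\alpha$ with $|\alpha|\le n$ span the equivariant fields of degree at most $n$.

The weight $r=N^{-q}(N\rho)^{\otimes q}$ commutes with these tensors. Their pointwise inner product is therefore $H_{\mathbf m}H_{\mathbf m'}N^{-q}$ times a product of $c(\sigma^{-1}\sigma')$ traces, each of order $N$. The orthonormality of the $\mathsf U_k$ gives

$$\langle b_\alpha,b_{\alpha'}\rangle_\rho=H_{\mathbf m}H_{\mathbf m'}\,\delta_{\sigma\sigma'}\delta_{\mathbf k\mathbf k'}+o(1)\quad\text{in }L^1(\nu_{\rm W}).\tag8$$

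By Fact 1, the $b_\alpha$ are asymptotically orthonormal.

On leading parts, $\mathcal K$ acts by $\hat\omega(X)\mapsto\mathbb E(\Phi^\dagger)^{\otimes q}\hat\omega(\Phi X)$, with $X$ traceless. Pairing the monomial (5) with $X_1\otimes\dots\otimes X_q$ gives $\operatorname{Tr}(\beta^{-1}Y)$, where $Y=X^{\otimes|\alpha|}\otimes X_1\otimes\dots\otimes X_q$ and $\beta$ has $\sum m_k+c(\sigma)$ cycles. By Fact 2,

$$\mathbb E\operatorname{Tr}\big[\beta^{-1}\Phi^{\otimes(|\alpha|+q)}Y\big]=\sum_\tau\big(d^{-|\beta|}\delta_{\tau\beta}+O(1/N)\big)\operatorname{Tr}(\tau^{-1}Y).$$

Each $\tau$ contributes either zero or a monomial (5) of the same degree. Consequently

$$\mathcal Kb_\alpha=\theta_\alpha b_\alpha+u+o(1),\qquad\theta_\alpha=\lambda^{\mathbf m}\,d^{\,c(\sigma)-q-\sum k_i},$$

where the error is in norm and $u$ is an equivariant field of lower degree and bounded norm. By symmetry, $\|u\|^2=\langle(\mathcal K-\theta_\alpha)u,b_\alpha\rangle+o(1)$. This tends to zero, because $(\mathcal K-\theta_\alpha)u$ is again equivariant, of lower degree and of bounded norm.

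On fields of degree at most $n$, we conclude that

$$\mathcal K=\sum_{|\alpha|,|\alpha'|\le n}\big(\theta_\alpha\delta_{\alpha\alpha'}+o(1)\big)\,|b_\alpha\rangle\langle b_{\alpha'}| .$$

Conjugation by $\gamma$ permutes the $b_\alpha$. By Eq. (8), the part of $\kappa_\gamma$ with $n_j\le n$ is therefore $\sum\theta_\alpha H_{\mathbf m}^2+o(1)$, summed over the $\alpha$ of degree at most $n$ that are fixed by $\gamma$. These are the $\alpha$ for which $\sigma$ commutes with $\gamma$ and $\mathbf k$ is constant on the cycles of $\gamma$. The sum over such $\sigma$ and $\mathbf k$ produces $c_\gamma$. Lemma 3 and $\sum_\alpha\theta_\alpha<\infty$ control the remainders. ∎

Introduce the tilted law $\tilde{\mathbb P}=D^{-1}\mathbb P/\mathbb ED^{-1}$. Under it, $\rho_{\rm SS}$ has density $\kappa/\mathbb ED^{-1}$ with respect to $\nu_{\rm W}$. Lemmas 4 and 5 give

$$\mathbb ED^{-1}\to\prod_{k\ge1}\frac1{1-d^{-k}},\qquad\tilde{\mathbb E}[\Theta_\gamma\mid\rho_{\rm SS}]\to c_\gamma\quad\text{in }L^1(\tilde{\mathbb P}).\tag9$$

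It remains to show that the tilt does not affect the limiting law of $\rho_{\rm SS}$.

### E. Removing the determinant

**Proposition 6.** *At $p=1$ and for every $N$,*

$$\mathbb E\det(1-z\Phi)=\prod_{a=0}^{N-1}\big(1-e_az^{2a+1}\big),\qquad e_a=\prod_{i=1}^a\frac{N^2-i^2}{N^2d^2-i^2}.$$

*Proof.* The coefficient of $(-z)^n$ is the trace of $\mathbb E\Phi^{\otimes n}$ on the tensors satisfying $Y^\gamma=\operatorname{sgn}(\gamma)Y$ for all $\gamma$. By Eq. (2), the range of this restriction lies in the span of the elements

$$\hat\beta=\sum_\gamma\operatorname{sgn}(\gamma)\,\gamma\beta\gamma^{-1}.$$

Such an element is nonzero in $\mathbb C[S_n]$ exactly when $\beta$ has distinct odd cycle lengths $2a_1+1,\dots,2a_l+1$. For $n\ge2$ it is then a multiple of the difference of two class sums of the alternating group.

By a theorem of Frobenius [20, Sec. 5.1], the only irreducible characters of the alternating group that separate these two classes come from one diagram. It is the self-conjugate diagram with diagonal hook lengths $2a_i+1$. Thus $\hat\beta$ lies in the block of that diagram.

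It follows that $\hat\beta$ is nonzero on $(\mathbb C^N)^{\otimes n}$ exactly when all $a_i<N$, and that different cycle types give linearly independent operators. On the $i$th hook, the column index minus the row index runs from $-a_i$ to $a_i$. By Fact 2, $\hat\beta$ is an eigenvector with eigenvalue

$$\prod_{i=1}^l\Big(d\prod_{j=-a_i}^{a_i}\frac{N+j}{Nd+j}\Big)=\prod_{i=1}^le_{a_i}.$$

Summing over subsets of $\{0,\dots,N-1\}$ gives the product. ∎

We have $\det(1-z\Phi)=(1-z)\det(1-z\Phi_0)$. Also $e_a\le d^{-2a}$, with equality in the limit $N\to\infty$. Hence $\mathbb ED\to\prod_{a\ge1}(1-d^{-2a})$. The density $h=\mathrm d\mathbb P/\mathrm d\tilde{\mathbb P}$ therefore satisfies

$$\tilde{\mathbb E}h^2=\mathbb ED\cdot\mathbb ED^{-1}\ \to\ B:=\prod_{m\ge1}\frac1{1-d^{1-2m}}.\tag{10}$$

*Proof of Theorem 1.* We show that the variables $\Gamma_k=\operatorname{Tr}\Phi^k/k$ account for the whole second moment (10).

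By Fact 2, $\mathbb E\Phi^{\otimes q}$ has its range in the span of the permutations, where its matrix tends to $\operatorname{diag}(d^{c(\sigma)-q})$. Hence

$$\mathbb E\Theta_\gamma\to\sum_{\sigma\gamma=\gamma\sigma}d^{c(\sigma)-q}.$$

Let $\gamma$ have $l_k$ cycles of length $k$. Let $\mathfrak n_k$ be the number of necklaces of length $k$ in $d$ colors, and let $(a)_l$ denote the rising factorial. The centralizer of $\gamma$ has order $\prod k^{l_k}l_k!$, and its orbits on $d$-colorings are multisets of necklaces. Burnside's lemma gives

$$\sum_{\sigma\gamma=\gamma\sigma}d^{c(\sigma)}=\prod_kk^{l_k}(\mathfrak n_k)_{l_k}.$$

Under $\mathbb P$, the $\Gamma_k$ thus converge in joint moments to independent gamma variables of shape $\mathfrak n_k$ and rate $d^k$. By Eq. (9), the same holds under $\tilde{\mathbb P}$ with rate $d^k-1$.

Let $Q_K$ and $\tilde Q_K$ be these two limit laws for $k\le K$, and put $\psi_K=\mathrm dQ_K/\mathrm d\tilde Q_K$. A gamma integral gives

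$$\int\psi_K^2\,\mathrm d\tilde Q_K=\prod_{k\le K}(1-d^{-2k})^{-\mathfrak n_k}.$$

As $K\to\infty$ this tends to $B$, by the necklace identity $\prod_k(1-z^k)^{-\mathfrak n_k}=\prod_m(1-dz^m)^{-1}$ at $z=d^{-2}$.

For a real polynomial $g(\Gamma_1,\dots,\Gamma_K)$ we now have

$$\tilde{\mathbb E}(h-g)^2=\tilde{\mathbb E}h^2-2\,\mathbb Eg+\tilde{\mathbb E}g^2\ \to\ B-\int\psi_K^2\,\mathrm d\tilde Q_K+\int(\psi_K-g)^2\,\mathrm d\tilde Q_K .$$

Polynomials are dense in $L^2(\tilde Q_K)$, so we can choose $K$ and $g$ to make the limit less than $\varepsilon^2$. By Eq. (9), $\tilde{\mathbb E}[g\mid\rho_{\rm SS}]$ converges in $L^1$ to the constant $\int g\,\mathrm d\tilde Q_K$, which is within $\varepsilon$ of $1$. Since $\varepsilon$ is arbitrary,

$$\tilde{\mathbb E}[h\mid\rho_{\rm SS}]\to1\quad\text{in }L^1(\tilde{\mathbb P}).$$

The density of $\nu_{\rm SS}$ is $L_N=\tilde{\mathbb E}[h\mid\rho_{\rm SS}]\,\kappa/\mathbb ED^{-1}$. Lemma 5 now yields

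$$\lim_{n\to\infty}\limsup_{N\to\infty}\Big\|L_N-\prod_{k\ge2}(1-\lambda_k)\sum_{|\mathbf m|\le n}\lambda^{\mathbf m}H_{\mathbf m}^2\Big\|_{L^1(\nu_{\rm W})}=0 .\tag{11}$$

The theorem follows from Fact 1 and Mehler's formula,

$$\sum_m\lambda^mh_m(z)^2=(1-\lambda^2)^{-1/2}\,e^{\lambda z^2/(1+\lambda)}.\qquad∎$$

### F. Purity and level statistics

*Proof of Corollary 2.* We have $L>0$ and $\mathbb EL=1$. Le Cam's lemmas [21] therefore give mutual contiguity, the limit of the total variation distance, and the law of the modes. The upper bound in (a) follows from

$$\tfrac12\mathbb E|L-1|\le\big[1-(\mathbb E\sqrt L)^2\big]^{1/2},\qquad(\mathbb E\sqrt L)^2=\prod_{k\ge2}(1-\lambda_k^2)^{1/2}>0.829 .$$

The centered purity in (b) equals $\sqrt2\,Z_2/d$.

For (c), by Eq. (11) it suffices to show that $F$ is asymptotically uncorrelated, under $\nu_{\rm W}$, with every polynomial in the $Z_k$. We may evaluate $F$ on the eigenvalues $w_i$ of $W$, which changes it by $o(1)$ in probability. Up to $o(1)$, the $Z_k$ are linear combinations of the centered traces $t_l=\operatorname{Tr}W^l-\mathbb E\operatorname{Tr}W^l$.

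We integrate by parts as in Ref. [22]. For $\partial_k=N^{-1}\sum_iw_i^k\,\partial/\partial w_i$ with $k\ge1$, the Laguerre density gives $\mathbb E\,\partial_k\Psi=\mathbb E\,\Psi S_k$, where

$$S_k=d\operatorname{Tr}W^k-(d-1)\operatorname{Tr}W^{k-1}-\frac1N\sum_{l=0}^{k-1}\operatorname{Tr}W^l\operatorname{Tr}W^{k-1-l}.$$

There are no boundary terms, since the density vanishes at collisions and at zero. Up to errors that vanish in every $L^s$:

- $S_k$, which has mean zero, equals $d\,t_k$ plus a bounded linear combination of the $t_l$ with $l<k$.
- Each $\partial_kt_l$ is a constant.
- $\partial_kF=0$, since it is of order $N^{-1}$ for gaps and $N^{-1/3}$ at an edge.

Take $\Psi=(F-\mathbb EF)g$, with $g$ a monomial in the $t_l$, and give $t_l$ weight $l$. Then $\operatorname{Cov}(F,t_kg)$ equals $o(1)$ plus a bounded combination of covariances of $F$ with monomials of lower weight. By induction, all these covariances tend to zero. ∎

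## IV. Intermediate dissipation

For a probability law $\mu$ on $[0,\infty)$, let $a\cdot\mu$ be its dilation by $a$, and put $\hat\mu=\frac1d\mu+(1-\frac1d)\delta_0$. With $\boxplus$ denoting free convolution, define

$$\mathcal T\mu=\big[(1-p)\cdot\mu\big]\boxplus\big[\tfrac pd\cdot\hat\mu^{\boxplus d^2}\big].$$

At $p=1$ this is the one-step map of Refs. [7, 9]. Let $R^2=(1-p)^2+p^2/d<1$. The number $R$ is the outer radius of the bulk spectrum of $\Phi$ predicted in Ref. [2].

**Theorem 7.** *Fix $d\ge2$ and $p\in(0,1]$. The empirical eigenvalue law of $N\rho_{\rm SS}$ converges in probability, in the quadratic Wasserstein distance, to $\mu_p=\lim_{t\to\infty}\mathcal T^t\delta_1$. This law solves $\mathcal T\mu_p=\mu_p$. In probability,*

$$N\operatorname{Tr}\rho_{\rm SS}^2\to1+\frac{p\,(d-1)}{d\,[\,2d-(d+1)p\,]}.\tag{12}$$

*For $p<1$, $\mu_p$ is not a Marchenko–Pastur law of any aspect ratio. The total variation distance from $\nu_{\rm SS}$ to the fixed-trace Wishart law with any number $K_N$ of columns then tends to one.*

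The proof uses the following relaxation estimate, established in Appendix B. Here $\|\cdot\|_2$ is the Hilbert–Schmidt norm and $P$ is the orthogonal projection onto traceless matrices.

**Lemma 8.** *There are $C$ and $\vartheta<1$, depending only on $d$ and $p$, such that for large $N$, every deterministic Hermitian $X$ and $2\le t\le\log^2N$,*

$$\mathbb E\|\Phi^{t-1}P\Phi X\|_2^2\le C\vartheta^t\|X\|_2^2 .$$

*Proof of Theorem 7.* Let $T=\lfloor\log^2N\rfloor$. Summing Lemma 8 over an orthonormal traceless basis gives $\mathbb E\|\Phi_0^T\|_{2\to2}^2\le CN^2\vartheta^T$. Moreover,

$$N\rho_{\rm SS}-\Phi^T(1)=\Phi_0^T(N\rho_{\rm SS}-1),\qquad\|N\rho_{\rm SS}-1\|_2\le N,$$

so this difference tends to zero in mean square. For $X=1$, Lemma 8 bounds $\Phi^t(1)-\Phi^{t-1}(1)$. Summing these increments gives

$$\limsup_{N\to\infty}N^{-1}\,\mathbb E\|N\rho_{\rm SS}-\Phi^t(1)\|_2^2\le C'\vartheta^t.\tag{13}$$

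Next we identify the spectrum of $\Phi^t(1)$ at fixed $t$. Multiplying every Kraus operator $K_j$ on the left by one independent Haar unitary $O$ preserves the law of $\Phi$. With $K^{(s)}_j=O^{-s}K_jO^s$,

$$OK_{j_t}\cdots OK_{j_1}=O^t\,K^{(t-1)}_{j_t}\cdots K^{(0)}_{j_1}.$$

By Voiculescu's asymptotic freeness of Haar unitaries [23], the Kraus family has a limiting $*$-distribution and the families $K^{(s)}$ are asymptotically free. Independent copies of the family are also asymptotically free, by conjugation invariance. Hence $\Phi^t(1)$ has the same limiting spectrum as the output of $t$ independent maps.

For one independent step with input $X$ of limiting law $\mu$, the matrix $VXV^\dagger$ is unitarily invariant with limiting law $\hat\mu$. Its $d$ diagonal blocks are asymptotically free, and their $n$th free cumulants are $d^{1-n}$ times that of $\hat\mu$ [23, Lecture 14]. The term $UXU^\dagger$ is asymptotically free from them. The output law is therefore $\mathcal T\mu$.

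By Eq. (13) and the Hoffman–Wielandt inequality, $\mathcal T^t\delta_1$ is a Cauchy sequence and its limit is the limiting law of $N\rho_{\rm SS}$. The limit is a fixed point because $\boxplus$ is weakly continuous [24]. It has mean one, and its variance obeys

$$v=R^2v+p^2(d-1)/d^2 .$$

This proves Eq. (12).

Finally, suppose that $\mu_p$ is Marchenko–Pastur. Its free cumulant series is then $C_\mu(z)=z/(1-vz)$. The fixed-point equation reads

$$C_\mu(z)=C_\mu\big((1-p)z\big)+d^2\,C_{\hat\mu}(pz/d),$$

so $C_{\hat\mu}$ is rational.

The compositional inverse of a cumulant series is $(1+u)$ times the inverse of the moment series, taken without constant term [23]. The moment series of $\hat\mu$ is that of $\mu$ divided by $d$. Hence

$$C_{\hat\mu}^{-1}(u)=\frac{du\,(1+u)}{(1+du)(1+vdu)}.$$

Mutually inverse rational functions have degree one, which forces $v=1/d$. By Eq. (12), this happens only at $p=1$.

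Along subsequences, the rescaled spectrum of any sequence of fixed-trace Wishart ensembles converges in probability to a Marchenko–Pastur law or to a point mass. For $p<1$ none of these equals $\mu_p$, which proves the last claim. ∎

## V. Conclusions

At fixed Kraus rank and maximal dissipation, the Wishart description proposed in Ref. [2] is asymptotically exact for the density, the gaps and the edges of the steady-state spectrum. It underestimates the global fluctuations, and Eq. (4) is the entire discrepancy. For $d=2$, the limiting variance of the purity is three times the Wishart value.

At fixed $0<p<1$, the extension of the Marchenko–Pastur law suggested in Ref. [2] does not hold, and $\mu_p$ replaces it. The purity (12) is analytic in $p$ on $(0,1]$, which agrees with the observation there that the annulus–disk transition is not visible in the steady state.

We have not proved level statistics for $p<1$, where we do not have the symmetry used in Sec. III B. The crossover $p\sim1/N$ and local circuits are also outside our results.

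## Appendix A: Proof of Lemma 3

### 1. A Lyapunov function

For Hermitian $Y$ and a unit vector $u$, let $\operatorname{Var}_uY=\|(1-uu^\dagger)Yu\|^2$. For $m\ge1$, let $\mathcal V_m(Y)$ be the average of $(\operatorname{Var}_uY)^m$ over uniform $u$. This function is homogeneous of degree $2m$, is invariant under adding scalars, and vanishes only on scalars. We claim that

$$\mathbb E\,\mathcal V_m(\Phi^\dagger Y)\le\Lambda_m\mathcal V_m(Y),\qquad\Lambda_m=r_m\,r_{2m}\min\Big\{d^{2m},\Big(1+\frac{2m}N\Big)^{N(d-1)}\Big\},\tag{A1}$$

where $r_m=(N)_m/(Nd)_m$.

Write $\Phi^\dagger Y=V^\dagger(1_d\otimes Y)V$ and $v=Vu$. Given $v$, the space $V(u^\perp)$ is a uniform $(N-1)$-dimensional subspace of $v^\perp$. Thus $\operatorname{Var}_u(\Phi^\dagger Y)$ equals $\operatorname{Var}_v(1_d\otimes Y)$ times an independent $\mathrm{Beta}(N-1,Nd-N)$ variable. The $m$th moment of that variable is $(N-1)_m/(Nd-1)_m\le r_m$.

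If $Y$ has eigenvalues $y_a$, both $\operatorname{Var}_uY$ and $\operatorname{Var}_v(1_d\otimes Y)$ have the form

$$\sum_{a<b}\xi_a\xi_b(y_a-y_b)^2 .$$

The weights $\xi$ are Dirichlet$(1,\dots,1)$ in the first case and Dirichlet$(d,\dots,d)$ in the second. The $m$th power is a polynomial in $\xi$ with nonnegative coefficients. For each monomial $\prod\xi_a^{k_a}$ of degree $2m$, the ratio of the second expectation to the first is

$$r_{2m}\prod_a\binom{k_a+d-1}{d-1}.$$

Each binomial is at most $\min\{d^{k_a},(1+k_a)^{d-1}\}$. The arithmetic–geometric mean inequality now gives Eq. (A1).

We have $r_m\le(\frac{N+m}{Nd})^m$, and also $r_m=\prod_{i=N}^{Nd-1}\frac i{i+m}\le(1+\frac m{Nd})^{-N(d-1)}$. Therefore

$$\Lambda_m\le\Big(\frac{1.1\cdot1.2^2}d\Big)^m\le0.8^m\ \ \text{for }m\le\frac N{10},\qquad\Lambda_m\le\Big(\frac{d^2N}m\Big)^{N(d-1)}\ \ \text{for all }m.\tag{A2}$$

### 2. Size of the eigenvalues

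Let $\hat\omega$ be the leading part of an eigenfield of degree $n$ with eigenvalue $\theta$. For traceless $X$,

$$\theta\,\hat\omega(X)=\mathbb E\,(\Phi^\dagger)^{\otimes q}\hat\omega(\Phi X).$$

Iterate this with independent channels $\Phi_1,\dots,\Phi_t$. The maps $(\Phi^\dagger)^{\otimes q}$ contract the operator norm, and channels contract the trace norm. Choose $X$ with $\|X\|_1=1$ and $\hat\omega(X)\ne0$. For $0\le2m\le n$ we get

$$|\theta|^t\le C\,\mathbb E\|\Phi_t\cdots\Phi_1X\|_1^{2m}.$$

Here and in the next step, the constants may depend on everything except $t$. The case $m=0$ gives $|\theta|\le1$.

For $m\ge1$, pair $\Phi_t\cdots\Phi_1X$ with a Hermitian basis $Y_a$. Since $X$ is traceless, the right side is at most

$$C'\sum_a\mathbb E\,\mathcal V_m(\Phi_1^\dagger\cdots\Phi_t^\dagger Y_a)\le C''\Lambda_m^t .$$

Letting $t\to\infty$ shows that $|\theta|\le\Lambda_m$ for every $1\le m\le n/2$.

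### 3. Number of eigenvalues

The number of nonzero eigenvalues of degree $n$ is at most the dimension of the span of the monomials (5) of that degree. By Cayley–Hamilton, we may take all $k_i<N$ and $m_k=0$ for $k>N$. There are then at most $q!\min(n+1,N)^q$ choices of $(\sigma,\mathbf k)$. For each of them, the number of choices of $\mathbf m$ is at most

$$\min\Big\{e^{3\sqrt n},\ \frac{2(n+N^2)^{N-2}}{N!\,(N-2)!}\Big\}.$$

The first term bounds the number of partitions. For the second, note that $m_2$ is determined by $(m_3,\dots,m_N)$. The unit cubes at these lattice points lie in the simplex $\{x\ge0:\sum_{k=3}^Nkx_k\le n+N^2\}$, whose volume is the second term.

Combining this count with Eq. (A2), we bound $\sum_{n_j=n}|\theta_j|$ for large $N$. The constants depend only on $d$ and $q$.

- For $n\le N^{3/2}$, take $m=\lfloor\min(n/2,N/10)\rfloor$. Since $N\ge n^{2/3}$, the bound is $C(n+1)^qe^{3\sqrt n-cn^{2/3}}$.
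- For $N^{3/2}<n\le N^2$, take $m=\lfloor n/2\rfloor$, so that $|\theta_j|\le(3d^2N/n)^N$. The bound is $(C/\sqrt N)^N$.
- For $n>N^2$, the same $m$ and the simplex count give $(C/N)^Nn^{-2}$.

The first bound is summable and independent of $N$. The totals of the other two tend to zero. ∎

## Appendix B: Proof of Lemma 8

This is a moment count in the spirit of Hastings [25].

### 1. Weingarten expansion

Put $n=2t$. Expand $\Phi^{\otimes n}$ according to which factors use $V$, and average over $U$ and $V$ separately. This gives

$$\mathbb E\,\Phi^{\otimes n}(Y)=\sum_{\sigma,\tau}a(\sigma,\tau)\operatorname{Tr}(\tau^{-1}Y)\,\sigma .$$

In each term, the factors that use $V$ form a union of cycles of $\sigma$. By Eq. (3),

$$|a(\sigma,\tau)|\le4N^{-n}\Big(\frac4N\Big)^{|\sigma^{-1}\tau|}\prod_l\Big[(1-p)^l+d\Big(\frac pd\Big)^l\Big]\le4N^{-n}\Big(\frac4N\Big)^{|\sigma^{-1}\tau|}R^{\,n-\operatorname{fix}\sigma}.\tag{B1}$$

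Here $l$ runs over the cycle lengths of $\sigma$, and $\operatorname{fix}\sigma$ is its number of fixed points.

In $\operatorname{Tr}[(\Phi^{t-1}P\Phi X)^2]$, the $n$ factors of $\Phi$ form two chains of $t$ *slots*. Write $u^+$ for the successor of a slot $u$ that is not last in its chain.

Fix an integer $s$ with $4^{1/s}R^2<1$. In each chain, mark the non-last slots at positions $1,1+s,1+2s,\dots$. Since $\Phi$ preserves the trace, we may insert $P$ after every marked slot. Terms in which $\sigma$ fixes a marked slot then vanish, because $P(1)=0$.

Each slot has an input leg and an output leg. Let $\iota$ be the involution of the $2n$ legs that pairs the output of $u$ with the input of $u^+$, pairs the two last outputs, and fixes the two first inputs. Let $\upsilon$ act as $\tau$ on inputs and as $\sigma^{-1}$ on outputs, and put $\phi=\upsilon\iota$.

Without the projections and with $X=1$, the index sum of the term $(\sigma,\tau)$ is $N^{c(\phi)}$. For general $X$, either one factor $N$ becomes $\operatorname{Tr}X^2$, or two factors become $(\operatorname{Tr}X)^2$. In both cases the sum is at most $N^{c(\phi)-1}\|X\|_2^2$.

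Now expand each $P$ as $\mathrm{id}-N^{-1}\,1\operatorname{Tr}$. The second choice removes a transposition from $\iota$, which adds at most one cycle, and it carries a factor $1/N$. The projections therefore cost at most a factor $4^{\lceil t/s\rceil}$.

### 2. Counting the terms

The permutation $\phi$ exchanges inputs and outputs, except at the four end legs. It thus has at most four fixed points, and $c(\phi)\le n+2$. Define

$$g=n+2-c(\phi)+|\sigma^{-1}\tau|\ \ge0 .$$

The cycle lengths $l$ of $\phi$ satisfy $\sum(l-2)=2n-2c(\phi)\le2g-4$. Hence at most $6g$ legs lie in cycles of length at least three.

The output of a non-last slot $u$ lies in a two-cycle exactly when $\tau(u^+)=\sigma(u)^+$. Also, $\sigma$ and $\tau$ differ at no more than $2g$ slots. So the relation

$$\sigma(u^+)=\sigma(u)^+\tag{B2}$$

holds at all but at most $8g$ non-last slots, which we call *exceptional*. This has three consequences.

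First, $g\ge1$. If $g=0$, then $\sigma=\tau$ and $\phi$ fixes all four end legs. Then $\sigma$ fixes the first slots and exchanges the last ones, which contradicts Eq. (B2).

Second, at most $(n+1)^{20g}$ pairs $(\sigma,\tau)$ have a given $g$. Indeed, $\sigma$ is determined by the exceptional slots, its values just after them, and its values at the two first slots. Then $\tau$ is obtained from $\sigma$ by at most $g$ transpositions.

Third, a nonvanishing term has $\operatorname{fix}\sigma\le s(8g+2)\le10sg$. By Eq. (B2), a fixed point propagates forward until it meets an exceptional or last slot. It must do so within $s-1$ steps, since marked slots are not fixed.

Combining these facts with Eq. (B1), we obtain

$$\mathbb E\|\Phi^{t-1}P\Phi X\|_2^2\le4\cdot4^{\lceil t/s\rceil}R^{2t}\,\|X\|_2^2\sum_{g\ge1}N^{1-g}\big[4(n+1)^{20}R^{-10s}\big]^g .$$

For $t\le\log^2N$ and large $N$, the last sum is at most $Ct^{20}$. Any $\vartheta\in(4^{1/s}R^2,1)$ proves the lemma. ∎
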